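# Every Closed Set of Loss-Aversion Ratios Bounded Away from One Is the Instability Set of a Strongly Monotone Quadratic Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the stability of a Nash equilibrium can depend on the strength of loss aversion in strongly monotone quadratic games with arbitrarily many agents. Each agent controls a scalar state by pseudo-gradient dynamics and is either loss-neutral or loss-averse. The loss-averse agents move $\lambda$ times faster while their payoffs rise than while they fall. We prove that a subset of $[1,\infty)$ is the set of ratios $\lambda$ at which the piecewise linearized dynamics of some such game fail to be exponentially stable if and only if it is closed and excludes $1$. With rational payoffs, exactly the effectively closed sets excluding $1$ occur. In the games we construct, the original dynamics are Lyapunov unstable on the prescribed set and locally exponentially stable off it. Hence stability can be lost and regained infinitely often, a critical ratio can be noncomputable, and stability is undecidable for a fixed, sufficiently large number of agents.

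## I. Introduction

Pseudo-gradient dynamics are a basic model of myopic behavior in noncooperative systems. Each agent moves along the gradient of its own payoff, at a speed set by a sensitivity parameter. Since the work of Rosen [1], strongly monotone games have been the standard class in which this behavior is reliable. The Nash equilibrium of such a game is unique and globally exponentially stable for every choice of constant positive sensitivities.

People, however, respond differently to gains and losses [2]. Bowling and Veloso [3] studied agents who adapt faster when losing. Yan and Hayakawa [4] introduced the loss-averse rule, under which an agent slows down while its payoff decreases. For two scalar agents they obtained stability tests by integrating a radial growth rate over one revolution. They also showed that the equilibrium can become unstable although every mode is stable. Their method is planar, and they left the extension to more agents open. The underlying question is how much loss aversion an equilibrium tolerates, and whether this can be read from the payoffs.

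For general switched systems, exact stability tests are known in the plane [5], and several impossibility results are known beyond it. Stability is undecidable for discrete-time saturated linear systems [6] and for rectangular hybrid systems in five dimensions [7]. Recent undecidability results cover polynomial vector fields [8], [9] and uniform stability of continuous-time switched linear systems [10]. Closest to us in spirit is the construction of a one-parameter family of Hamiltonians with an uncomputable phase diagram [11]. These results do not classify the possible stability regions of a parameter. They also leave the loss-averse model untouched. There, all modes are row scalings of one matrix, each switching function must be the time derivative of a payoff, and a change of the ratio affects all loss-averse agents at once.

This paper gives such a classification for strongly monotone quadratic games in which some agents are loss-neutral and the others share one ratio $\lambda$. Compactness forces the set of destabilizing ratios of the linearization to be closed, and monotonicity keeps it away from $1$. We show that there is no other restriction, and that the original dynamics realize every such set as well. Once a lower bound $\lambda_0>1$ on the set is fixed, the number of agents and the entire pseudo-gradient can be fixed too. Only one real parameter varies, in payoff terms that affect nobody's best response.

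Section II sets up the model. Section III states the classification and encodes closed sets in a piecewise affine flow. Section IV builds the games and analyzes their stability. Section V gives examples, and Section VI concludes. Proofs are in the Appendix.

*Notations.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, and $s_\pm=\max\{\pm s,0\}$. An open set is *effectively open* if it is the union of a computably enumerable family of open rational boxes. Its complement is then *effectively closed*.

## II. Problem Formulation

### A. Strongly Monotone Games with Quadratic Payoffs

In the game $\mathcal G(J)$, agent $i\in\{1,\dots,N\}$ controls $x_i\in\mathbb R$ and has the payoff
$$J_i(x)=\tfrac12x^{\rm T}A_ix+b_i^{\rm T}x,\tag{1}$$
where $A_i$ is symmetric and the $i$th entry of $b_i$ is zero. The pseudo-gradient $(\partial J_i/\partial x_i)_{i}$ then has the form $\mathbb Ax$. The game is *strongly monotone* if $\mathbb A+\mathbb A^{\rm T}<0$. In that case $x^*=0$ is its unique Nash equilibrium. The vectors $b_i$ are externalities and do not enter $\mathbb A$.

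### B. Loss-Averse Dynamics and Their Linearization

The data of the game include a set $\mathcal L$ of loss-averse agents. The others are loss-neutral, which is the case $\alpha_i^{\rm L}=\alpha_i^{\rm H}$ of [4]. For $\lambda\ge1$, let $\Phi_\lambda(s)$ be $\{1\}$ for $s<0$, $[1,\lambda]$ for $s=0$, and $\{\lambda\}$ for $s>0$. The dynamics are
$$\dot x={\rm diag}[\alpha]\,\mathbb Ax,\qquad \alpha_i\in\Phi_\lambda(\dot J_i)\ \ (i\in\mathcal L),\qquad \alpha_i=1\ \ (i\notin\mathcal L).\tag{2}$$
A solution is a locally absolutely continuous $x$, with a measurable $\alpha$, that satisfies (2) almost everywhere. This includes trajectories that switch between the two values as in [4].

Replacing $\dot J_i=(b_i+A_ix)^{\rm T}\dot x$ by $b_i^{\rm T}\dot x$ gives the *piecewise linearized system*
$$\dot x\in\mathcal F_\lambda(x).\tag{3}$$
Here $\mathcal F_\lambda(x)$ is the convex hull of the vectors $v={\rm diag}[\alpha]\mathbb Ax$ with $\alpha_i\in\Phi_\lambda(b_i^{\rm T}v)$ for $i\in\mathcal L$ and $\alpha_i=1$ otherwise.

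**Definition 1.** The *instability set* $\mathcal U(J)$ consists of the $\lambda\ge1$ for which there are no $C,\gamma>0$ such that all solutions of (3) satisfy
$$|x(t)|\le Ce^{-\gamma t}|x(0)|,\qquad t\ge0.\tag{4}$$

## III. Closed Sets Characterizing Destabilizing Ratios

We begin with the restrictions on $\mathcal U(J)$. They follow from a standard rescaling argument.

**Lemma 1.** *Let $\gamma>0$. Suppose that (3) has no solution on $(-\infty,0]$ with $|x(0)|=1$ and $|x(t)|\le e^{-\gamma t}$. Then, for some $C$, (4) holds for all solutions of (3) and for all solutions of (2) that start close enough to $0$.*

**Theorem 1.** *For a strongly monotone game (1), the set $\mathcal U(J)$ is closed and excludes $1$. It is effectively closed if the payoffs have rational coefficients. For $\lambda\notin\mathcal U(J)$, the Nash equilibrium is locally exponentially stable under (2).*

Our main result is the converse.

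**Theorem 2.** *For every rational $\lambda_0>1$ there are $N$, $\mathcal L$, $\gamma>0$, and a family of strongly monotone games (1) with $b_i=b_i'+\omega b_i''$, $\omega\in(0,1)$, where $A_i,b_i',b_i''$ are rational and independent of $\omega$, with the following properties. In these games (2) has a solution on $[0,\infty)$ from every initial state. Moreover, for every closed $K\subset[\lambda_0,\infty)$ there is an $\omega$ such that:*

1. *If $\lambda\in[1,\infty)\setminus K$, then (4) holds, for some $C$, for all solutions of (3) and all solutions of (2) that start close enough to $0$.*
2. *If $\lambda\in K$, then there are a ball around $0$ and initial states arbitrarily close to $0$ from which every solution of (2) leaves that ball. Also, (3) has a solution with $\inf_{t\ge0}e^{-t}|x(t)|>0$.*

*If $K$ is effectively closed, then $\omega$ can be taken rational and can be computed from a program enumerating the complement of $K$.*

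**Corollary 1.** *A subset of $[1,\infty)$ equals $\mathcal U(J)$ for some strongly monotone quadratic game if and only if it is closed and excludes $1$. It equals $\mathcal U(J)$ for such a game with rational coefficients if and only if it is also effectively closed.*

To prove Theorem 2, we first describe closed sets dynamically. An *affine program* is a finite list of instructions $(\Gamma_k,T_k)$. Each guard $\Gamma_k$ is a rational polytope in a cube $[0,1]^d$. Each $T_k$ is an invertible rational affine map that sends $\Gamma_k$ into the cube and preserves the first two coordinates, denoted $(\mu,\omega)$. A *run* is a sequence of points, starting anywhere, in which each step replaces some $p\in\Gamma_k$ by $T_kp$.

**Lemma 2.** *For every effectively open $\mathcal O\subset(0,1)^2$ there is an affine program that has an infinite run with given $(\mu,\omega)\in(0,1)^2$ if and only if $(\mu,\omega)\notin\mathcal O$. Its guards are pairwise disjoint, and so are their images.*

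Call a function *piecewise affine* if it is built from rational affine functions by finitely many sums, rational multiples, maxima and minima.

**Proposition 1.** *There are a finite union $Q\subset[0,1]^\nu$ of rational polytopes, a piecewise affine $f:\mathbb R^\nu\to\mathbb R^\nu$ with Lipschitz constant at most $1/2$, and rational linear forms $\pi_1,\pi_2$ with the following property. For every open $O\subset(0,1)$ there is $\omega\in(0,1)$ such that, for all $\mu\in(0,1)$,*
$$\mu\notin O\iff \dot z=f(z)\ \text{has a solution on }[0,\infty)\text{ in }Q\cap\{\pi_1z=\mu,\ \pi_2z=\omega\}.$$
*If $O$ is effectively open, a rational such $\omega$ can be computed from a program enumerating $O$.*

**Remark 1.** Stability concerns all initial states, so Lemma 2 must handle runs that start in meaningless configurations. The remedy, recursive restarting, is due to Hooper [12] and was applied to stability in [6]. Our version adapts the reversible constructions of [13], [14] to real parameters. The coding of stacks by affine maps follows [15].

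## IV. Stability Analysis

The game consists of a weakly damped oscillator and a cascade of agents driven by it. While the amplitude grows like $e^t$, the cascade measures $\lambda$ and runs the flow of Proposition 1 by sliding motion [16]. Through an externality, it makes one loss-averse agent pump the oscillator. The pumping can have lasted for an infinite time only if $\lambda\in K$.

### A. Construction of the Games

Let $y$ collect the states of the loss-neutral agents. We specify each of them by a linear differential equation with a negative coefficient on its own state. Any such equation is the gradient equation of a payoff (1). A *signal* is a linear combination of the entries of $\dot y$. Thus a signal is a linear function of $x$ that does not involve $\alpha$.

Every loss-averse agent is a *follower*, with payoff
$$J_i=-\tfrac m2(x_i-p_i^{\rm T}y)^2+e_i^{\rm T}y.\tag{5}$$
It is specified by two signals, its *input* $P_i=p_i^{\rm T}\dot y$ and its *cue* $\sigma_i=e_i^{\rm T}\dot y$. We use its gradient $g_i=m(p_i^{\rm T}y-x_i)$ as a coordinate in place of $x_i$. Then
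$$\dot g_i=m(P_i-\alpha_ig_i),\qquad \dot J_i=\sigma_i+g_i(\alpha_ig_i-P_i).\tag{6}$$
In (3), the switching rule reduces to $\alpha_i\in\Phi_\lambda(\sigma_i)$.

Put $\kappa=1-1/\lambda$ and fix
$$\kappa_0=1-\frac1{\lambda_0},\quad \epsilon=\frac{\kappa_0}{40},\quad G=\Big\lceil\frac{30}{\kappa_0}\Big\rceil,\quad M=4G+4,\quad \kappa_1=\frac{\epsilon}{8G}.\tag{7}$$
Three further constants are chosen last, in this order: a small $\eta\le1/100$, a small $\delta>0$, and a large $n$ such that $n/G$ is a perfect square. We set $m=n^2$.

Two blocks are used repeatedly. A *differentiator* driven by $u$ consists of two loss-neutral agents
$$\dot v_1=M(u-v_1),\qquad \dot v_2=M(v_1-v_2).\tag{8}$$
Its output is $\dot v_2$. Both $\dot v_2$ and $\ddot v_2=M(\dot v_1-\dot v_2)$ are signals.

The second block approximates an even, continuous function $\psi$ that is positively homogeneous of degree one. There is a finite sum $\psi_\delta(S)=\sum_jc_j|a_j^{\rm T}S|$ with rational data such that $|\psi_\delta(S)-\psi(S)|\le\delta|S|$. This density statement is the injectivity of the cosine transform on even measures [17, Sec. 3.5]. Given a vector $S$ of signals, the *bank* for $\psi(S)$ has two followers for each $j$. Their inputs are $\pm a_j^{\rm T}S$, and each cue is the negative of the input. The output of the bank is $\sum_jc_j(g_j^++g_j^-)$.

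The game has five parts.

*1) Oscillator.* Two loss-neutral agents obey
$$\dot y_1=-\epsilon y_1+ny_2-\tfrac Gn g_0,\qquad \dot y_2=-ny_1-\epsilon y_2.\tag{9}$$
Here $g_0$ is the gradient of a follower with input $\dot y_1$ and cue $\dot y_3$, where $y_3$ is defined in part 5. Write $(y_1,y_2)=\rho(\sin\varphi,\cos\varphi)$ and $\xi=(-\dot y_2,\dot y_1)/n$.

*2) Supply.* The output $u_1$ of a bank for $|\xi|$ drives a differentiator. Its output is denoted by $q$, and from now on $v_1,v_2$ denote its states.

*3) Computer.* Take $Q,f,\pi_1,\pi_2$ from Proposition 1. Let $\Delta\ge0$ be a piecewise affine function with zero set $Q$, such as the minimum over the polytopes of the largest constraint violation. Obtain $\hat f(z,w)$ and $\hat\Delta(z,w)$ from $f$ and $\Delta$ by multiplying every constant term by $w$. For $Z=(w,z,E)\in\mathbb R^{\nu+2}$ and $\theta\in\mathbb R$, define
$$F(Z,\theta)=\big(w,\ \ z+\hat f(z,w),\ \ E+\hat\Delta(z,w)+|\pi_1z-\theta|+|\pi_2z-\omega w|\big).\tag{10}$$
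Differences of maxima of linear forms are closed under sums, scalar multiples and maxima. Hence the $k$th entry of $F+MZ$ equals $\max_j\ell^+_{kj}-\max_j\ell^-_{kj}$ for linear forms in $(Z,\theta)$ whose coefficients are rational affine functions of $\omega$.

Choose an integer $D$ such that all these forms are bounded in modulus by $D-1$ when $\|(Z,\theta)\|_\infty\le3$ and $\omega\in(0,1)$. Add $Dq$ to each form, and put $H=(2M+2)(2D+1)/\kappa_1$.

For each family $(\ell_j)_j=(\ell^\pm_{kj})_j$, introduce a loss-neutral agent $R=R_k^\pm$ and one follower for each $j$, with
$$P_j=Hq,\qquad \sigma_j=\ell_j-\dot R,\qquad \dot R=-MR+\sum_j(Hq-g_j).\tag{11}$$
Add loss-neutral agents $\dot Y_k=-MY_k+R_k^+-R_k^-$. The forms $\ell_j$ are evaluated at the signals $Z=\dot Y$, $q$, and $\theta$, where $\theta$ is defined next.

*4) Probe.* One follower has input $w$ and cue $q$. Its gradient drives a differentiator with output $\theta$. If $w$ is a multiple of $e^t$ and this follower has sensitivity $\lambda$, the steady response is $\theta=\mu(\lambda)w$, where
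$$\mu(\lambda)=\frac{M^2m}{(M+1)^2(1+m\lambda)}\in(0,1).\tag{12}$$

*5) Gate.* Let $\zeta=(q,\dot q,Z,\theta)$. Fix an even continuous function $\chi$ with values in $[0,1]$ such that $\chi(\zeta/\rho)=0$ unless
$$|q|>\frac{\kappa_0\rho}4,\quad \Big|\frac{\dot q}q-1\Big|<4\eta,\quad \|(Z,\theta)\|_\infty<2|q|,\quad \frac{w-\dot q}q>0,\tag{13}$$
and $\chi(\zeta/\rho)=1$ whenever
$$|q|\ge\frac{\kappa_0\rho}3,\quad \Big|\frac{\dot q}q-1\Big|\le3\eta,\quad \|(Z,\theta)\|_\infty\le\frac32|q|,\quad \frac{w-\dot q}q\ge\frac\eta2.\tag{14}$$
Such a function exists because (14) defines a symmetric closed subset of the symmetric open set (13). Define
$$\Psi\big(\rho(\sin\varphi,\cos\varphi),\zeta\big)=\rho\sin\big(2\varphi+\arccos\chi(\zeta/\rho)\big),\qquad\Psi(0,\zeta)=0.\tag{15}$$
This function is even, continuous and positively homogeneous. Let $u_2$ be the output of a bank for $\Psi(\xi,\zeta)$. The last loss-neutral agent obeys $\dot y_3=-My_3+u_2$.

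All coefficients are independent of $\lambda$, and $\omega$ occurs only in the cues in (11). Given $K$, we take $\omega$ from Proposition 1 for the open set $O=(0,1)\setminus\mu(K)$.

**Lemma 3.** *These games become strongly monotone after a rational rescaling of the individual states and payoffs that is independent of $\omega$ and preserves (2) and (3). From every initial state, (2) has a solution on $[0,\infty)$ with all $\alpha_i\in\{1,\lambda\}$.*

We work in the unscaled coordinates.

### B. Estimates Common to Both Cases

A *backward trajectory* is a nonzero solution of (3) on $(-\infty,0]$ for which $e^{\epsilon t/2}|x(t)|$ is bounded.

Forward trajectories are defined for $\lambda\in K$. Let $z^\circ$ be a solution provided by Proposition 1 for $\mu=\mu(\lambda)$. For $a_0>0$, the *prepared state* is given as follows.

- The oscillator has $y_1=g_0=0$ and $y_2=(1+1/M)^2a_0/\kappa$.
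- The supply has $v_1=(1+1/M)a_0$ and $v_2=a_0$, so that $q=a_0$.
- All $R$ vanish and $Y=-(a_0/M)(1,z^\circ(0),0)$, so that $Z=a_0(1,z^\circ(0),0)$.
- The probe has the initial values of its steady response to $w=a_0e^t$.
- In each family (11), one term $Hq-g_j$ equals $\max_j\ell_j$ and the others vanish.
- Each follower in a bank has $g=P_+-P_-/\lambda$, and $y_3=0$.

This state is proportional to $a_0$. A *forward trajectory* is a solution on $[0,\infty)$ from a prepared state that either solves (3), or solves (2) and stays in a small ball around $0$. The radius of the ball is fixed in the proofs and does not depend on $a_0$.

Constants in $O(\cdot)$ depend only on $\lambda_0$, provided $\delta$ is small and then $n$ is large. Constants in $O_\delta(\cdot)$ may also depend on $\eta$ and $\delta$. For fixed $\eta$, a term $o(1)$ can be made arbitrarily small by taking $\delta$ small and then $n$ large. All these estimates are uniform in $\lambda$, $\omega$, time, and the trajectory. Constants $C'$ may depend on the game and on $\lambda$, but not on $a_0$.

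**Lemma 4.** *Along any backward or forward trajectory, $\kappa\ge\kappa_1$, $\rho>0$, $|\dot\rho|\le M\rho/2$ and $|x|\le C'\rho$. The quantities $\zeta,\dot Z,\dot\theta,R,\dot R$ are $O(\rho)$. Moreover, there is a locally Lipschitz function $\bar\rho=(1+o(1))\rho$ with*
$$\dot{\bar\rho}/\bar\rho=-\epsilon+\frac{\kappa G}{2\pi}\chi(\zeta/\rho)+o(1).\tag{16}$$
*Let $\bar v_1,\bar v_2,\bar q$ be the states and output of (8) driven by $\kappa\bar\rho$. They are defined by convolution over the past in the backward case, and start from the prepared values in the forward case. Then*
$$q-\bar q=o(\rho),\qquad \dot q-\dot{\bar q}=o(\rho),\qquad \ddot{\bar q}+2M\dot{\bar q}+M^2\bar q=M^2\kappa\dot{\bar\rho}.\tag{17}$$

Lemma 4 is an averaging statement, so it is only approximate. In contrast, the computer is exact under (3) as long as
$$q\ge\kappa_0\rho/5,\qquad 3/4\le\dot q/q\le5/4,\qquad \|(Z,\theta)\|_\infty\le3q,\qquad w\ge q/4.\tag{18}$$

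**Lemma 5.** *Suppose that a backward or forward trajectory satisfies (18) at all its times up to $t_0$. At these times the follower in the probe has sensitivity $\lambda$. Furthermore, $\dot Z=F(Z,\theta)$ for solutions of (3), and $|\dot Z-F(Z,\theta)|\le C'q^2$ for solutions of (2).*

### C. Case 1: $\lambda\notin K$

The key point is that the gate cannot reopen after it has been closed for more than a short time. A backward trajectory must therefore satisfy (18) throughout its remote past.

**Proposition 2.** *If $\lambda\notin K$, there is no backward trajectory.*

### D. Case 2: $\lambda\in K$

Under (2), the quadratic terms in (6) perturb the computer by an amount of order $e^{2t}$. The computer amplifies errors at a rate of at most $3/2$. Its relative error thus stays proportional to the amplitude, however small $a_0$ is.

**Proposition 3.** *If $\lambda\in K$, every forward trajectory satisfies $\rho(t)\ge a_0e^t/2$ for all $t\ge0$.*

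**Remark 2.** By (6), the sensitivity of one follower does not appear in the payoff rate of another. The construction therefore makes no use of the flash switching described in [4].

## V. Illustrative Examples

All examples use Theorem 2 with $\lambda_0=2$. They have rational payoffs, the same number of agents, and the same best responses.

*Example 1.* The set of primes is effectively closed. Hence there is a game whose equilibrium is unstable exactly when $\lambda$ is prime. The same holds for the middle-thirds Cantor set in $[2,3]$. In particular, the stable ratios need not form a finite union of intervals.

*Example 2.* Let $\lambda^*=2+\sum4^{-k}$, where the sum is over the indices $k\ge1$ of Turing machines that halt. This number is noncomputable but can be approximated from below, so $[\lambda^*,\infty)$ is effectively closed. The corresponding game is stable for $\lambda<\lambda^*$ and unstable for $\lambda\ge\lambda^*$. It has a sharp tolerance for loss aversion, and no algorithm computes that tolerance to arbitrary precision.

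*Example 3.* Given a Turing machine, let $K=\emptyset$ if it halts and $K=\{2\}$ otherwise. The complement of $K$ can be enumerated from a description of the machine. Thus Lyapunov, local asymptotic, and local exponential stability of (2) are all undecidable, even with $\lambda=2$ and with $N$ and all $A_i$ fixed.

## VI. Conclusion

We classified the sets of loss-aversion ratios that destabilize the piecewise linearized dynamics of strongly monotone quadratic games, for both real and rational payoffs. Every such set is also realized by the original dynamics. Hence the planar tests of [4] have no exact algorithmic extension to arbitrarily many agents, even in games that are stable for all constant sensitivities.

The construction uses loss-neutral as well as loss-averse agents, and we have not estimated their number. It proves instability in the sense of Lyapunov and makes no claim about typical initial states. It remains open whether the classification holds when every agent is loss-averse, or for two agents with vector states.

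## Appendix

**Proof of Lemma 1.** The map $\mathcal F$ has compact convex values, is locally bounded, and has a closed graph jointly in $(x,\lambda,b_1,\dots,b_N)$. We use the closure theorem for such maps [18, §7]: a locally uniform limit of approximate solutions, with errors in the arguments tending to zero, is a solution.

Suppose the conclusion fails. For every $k\ge2$ there is then a solution of (2) or (3) with $0<|x(0)|\le k^{-2}$ and a first time $t_k$ at which $e^{\gamma t_k}|x(t_k)|=k|x(0)|$. Since $|\dot x|\le\lambda\|\mathbb A\||x|$, we have $t_k\to\infty$.

On $[0,t_k]$ we have $|x|\le1/k$, so $b_i+A_ix\to b_i$ uniformly. The functions $x(t_k+t)/|x(t_k)|$ are bounded by $e^{-\gamma t}$ on $[-t_k,0]$ and are locally uniformly Lipschitz. A subsequence converges to a solution of (3) of the excluded kind. $\square$

**Proof of Theorem 1.** We claim that $\lambda\in\mathcal U(J)$ if and only if (3) has a solution on $(-\infty,0]$ with $|x(t)|\le|x(0)|=1$. Such a solution contradicts (4). Conversely, if $\lambda\in\mathcal U(J)$, apply Lemma 1 with $\gamma\to0$ and take a limit.

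The closure theorem now shows that $\mathcal U(J)$ is closed. Strong monotonicity gives $1\notin\mathcal U(J)$. If (4) holds for (3) with rate $\gamma$, then the hypothesis of Lemma 1 holds with rate $\gamma/2$. This gives local exponential stability of (2).

Suppose the payoffs are rational. Fix a rational interval $[\lambda_1,\lambda_2]\subset[1,\infty)$ and a rational $L\ge\lambda_2\|\mathbb A\|$. Let $\Sigma_k$ assert that there are $\lambda\in[\lambda_1,\lambda_2]$ and points $x^0,x^{-1},\dots,x^{-k^2}$ in the closed unit ball such that $|x^0|=1$ and
$$k(x^{j+1}-x^j)\in{\rm conv}\bigcup_{|x-x^j|\le L/k}\mathcal F_\lambda(x)\qquad(-k^2\le j<0).$$
By Carathéodory's theorem, $\Sigma_k$ is a first-order sentence over the reals, so it is decidable [19].

If the interval meets $\mathcal U(J)$, sampling the solution in the claim shows that every $\Sigma_k$ holds. If every $\Sigma_k$ holds, a subsequence of the polygonal interpolants converges to such a solution. Thus the intervals that miss $\mathcal U(J)$ are those for which some $\Sigma_k$ fails, and they can be enumerated. $\square$

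**Proof of Lemma 2.** *Encoding.* Affine programs can implement nondeterministic machines with a finite control and finitely many stacks. The control state is one coordinate, changed by translations. A stack over the symbols $1,\dots,B$ is another coordinate. Pushing $c$ is the map $s\mapsto(s+2c-1)/(2B+1)$. Popping $c$ is its inverse, guarded by the image of $[0,1]$.

These images are disjoint, so every number in $[0,1]$ represents a finite or infinite word. A run that tries to read past the end of a finite word is stuck. We also use one register $s\in[0,1]$, with the operations $s\mapsto s/2$ and $s\mapsto(s+1)/2$, their inverses, and guards comparing $s$ with $\mu$ or $\omega$ by weak inequalities.

*A verifier.* Write $\mathcal O$ as an enumerable union of open dyadic boxes. A machine $\mathcal M$, started on empty stacks, goes through all pairs consisting of such a box $(c_1,c_2)\times(c_3,c_4)$ and an integer $k$ for which all $2^kc_i$ are integers. It idles if there is nothing to process.

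By $k$ register operations, $\mathcal M$ can move $s$ into any closed dyadic interval of length $2^{-k}$, whatever the previous value of $s$. For each pair it chooses one of four tests:

- move $s$ into $[c_1,c_1+2^{-k}]$ and require $\mu\le s$;
- move $s$ into $[c_2-2^{-k},c_2]$ and require $\mu\ge s$;
- either of the two analogous tests for $\omega$.

If $(\mu,\omega)\notin\mathcal O$, some test can always be passed, so $\mathcal M$ can run forever. If $(\mu,\omega)\in\mathcal O$, all four tests fail for some pair. In that case there is a bound $k_0$, independent of the initial $s$, on the length of every execution of $\mathcal M$.

*Restarting.* Add two stacks over a token $\bullet$ and a marker $\#$. The program is the following procedure $\mathsf P(A,B)$, where $A$ and $B$ are these stacks in either order.

1. Push $\#$ on $B$ and start a new copy of $\mathcal M$.
2. While the top of $A$ is $\bullet$: pop it, call $\mathsf P(B,A)$, push $\bullet$ on $B$, and perform one step of the copy.
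3. While the top of $B$ is $\bullet$: pop it, call $\mathsf P(B,A)$, push $\bullet$ on $A$, and undo one step of the copy.
4. Pop $\#$ from $B$, remove the copy, and return.

A new copy keeps its control state and data above markers on the work stacks. Its steps are recorded on a history stack, so that they can be undone. Return addresses are kept on another stack. One control bit, flipped at every call and return, says which stack is $A$.

The *size* of a call is the number of consecutive tokens on top of its stack $A$ at entry. By induction, a call of finite size $k$ that does not get stuck makes calls of sizes $0,\dots,k-1,k-1,\dots,0$. It performs and undoes $k$ steps of a fresh copy, and returns with the stacks and the register restored. A call of infinite size that does not get stuck runs a fresh copy forever. For $(\mu,\omega)\notin\mathcal O$, such a call with successful choices of tests is an infinite run.

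Now suppose that $(\mu,\omega)\in\mathcal O$ and that an infinite run exists. Every call made during the run has size at most $k_0$, and hence returns. Consider the invocation in progress at the start. The sizes of its successive calls increase by one in step 2 and decrease by one in step 3, so it returns after finitely many steps. The same applies to the invocation that then resumes, and so on indefinitely.

Let $k_j$ be the number of tokens on top of the stack $A$ of the $j$th of these invocations when it returns. The next invocation has that stack as its $B$, and has one more token to push. It moves all these tokens to its own $A$ before returning. Hence $k_{j+1}\ge k_j+1$, and if $k_j\ge1$ it makes a call of size at least $k_j-1$. For large $j$ this contradicts the bound $k_0$.

Finally, add two more stacks, and let instruction $k$ pop the symbol $k$ from the first and push it on the second. This makes the guards disjoint and their images disjoint. Every infinite run survives, since its list of instructions can be placed on the first stack. $\square$

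**Proof of Proposition 1.** Let $I_1,I_2,\dots$ list the open rational intervals in $(0,1)$. Let $O_1,O_2,\dots$ be the standard effective list of the effectively open subsets of $(0,1)$. Let $U_k$ be the set of $\omega\in(0,1/2)$ for which the fractional part of $4^k\omega$ exceeds $1/2$. The set
$$\mathcal O=\bigcup_k(I_k\times U_k)\ \cup\ \bigcup_k\big(O_k\times(1-2^{-k},1-2^{-k-1})\big)$$
is effectively open. Its section at $\omega=1-3\cdot2^{-k-2}$ is $O_k$. Given any open $O$, put $c_k=2$ if $I_k\subset O$ and $c_k=1$ otherwise. The section at $\omega=\frac14+\sum_{k\ge1}c_k4^{-k-1}$ is then $O$.

Take the program of Lemma 2 for $\mathcal O$. We interpolate its runs by quadratic splines. Append a coordinate equal to $1$, called the *weight*, so that each $T_k$ becomes linear. Let $z$ consist of three blocks in $\mathbb R^{d+1}$, indexed by $j\in\mathbb Z/3\mathbb Z$.

For each $j$ and each nonempty $C_{kl}=T_k\Gamma_k\cap\Gamma_l$, define a *cell* by
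$$(z_{j-1},z_j,z_{j+1})=\big(\tfrac12T_k^{-1}p_0,\ \ \tfrac12p_0+p_1+\tfrac12p_2,\ \ \tfrac12T_lp_2\big),\tag{19}$$
where $p_0,p_1,p_2$ range over the convex cone generated by $C_{kl}$ and have total weight one. Let $Q$ be the union of the cells. The map (19) is a linear bijection, so the equations
$$\dot p_0=-2p_0-p_1,\qquad \dot p_1=2p_0-2p_2,\qquad \dot p_2=p_1+2p_2\tag{20}$$
define a linear vector field on each cell. For $p\in C_{kl}$, the solution $\big((1-t)^2p,\,2t(1-t)p,\,t^2p\big)$ joins the *entry* $(p,0,0)$ to the *exit* $(0,0,p)$ within the cell.

In the cell (19), the block $z_j$ has weight at least $1/2$ and is a multiple of a point of $C_{kl}$. Distinct cells with the same $j$ are therefore disjoint. At a common point of cells with indices $j$ and $j+1$, both blocks have weight $1/2$. Such a point is an exit of the first cell and an entry of the second. At every exit of a cell with index $j$, and every entry of one with index $j+1$, (20) gives
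$$(\dot z_{j-1},\dot z_j,\dot z_{j+1})=(0,-2z_j,2z_{j+1}).$$
Hence the field is well defined and continuous on $Q$.

Triangulate the cube rationally, with the cells as subcomplexes, and extend the field by linear interpolation. A continuous function on a cube that is affine on each simplex is a maximum of minima of its affine pieces [20]. This gives a piecewise affine $f$ on $\mathbb R^\nu$. Let $\pi_1$ and $\pi_2$ sum the $\mu$-coordinates and the $\omega$-coordinates of the three blocks.

An infinite run gives a solution in $Q$ by concatenating the arcs above. Conversely, consider a solution that stays in $Q$. Within a cell, the weight of $p_2-p_0$ increases at rate $2$. The solution must therefore reach a point common to two cells, which is an entry $(p,0,0)$. By uniqueness it follows the arc to the exit.

There the weight of $z_j$ drops below $1/2$. So this exit is also an entry of a cell with index $j+1$, with $T_lp$ in place of $p$. Repeating the argument produces an infinite run. Along the arcs, $(\pi_1z,\pi_2z)$ equals the parameter pair of the run.

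Finally, multiply $f$ by a small positive rational to obtain the Lipschitz bound. $\square$

**Proof of Lemma 3.** Order the agents by parts, placing each follower before the loss-neutral agent that its gradient drives. Cues do not enter $\mathbb A$. Thus $\mathbb A$ is block lower triangular, with the $3\times3$ oscillator block followed by scalar blocks $-M$ or $-m$. If $x_0$ is the state of the follower in the oscillator, then
$$y_1\dot y_1+y_2\dot y_2+\tfrac Gnx_0g_0=-\epsilon\rho^2-\tfrac{Gm}n(y_1-x_0)^2,$$
which is negative definite. Hence $S\mathbb AS^{-1}$ has a negative definite symmetric part for $S={\rm diag}[1,1,\sqrt{G/n},s,s^2,\dots]$ and a small rational $s>0$. This matrix is the pseudo-gradient matrix of the payoffs $S_{ii}^2J_i(S^{-1}x)$, and the signs of all payoff rates are preserved.

For existence, assume $\lambda>1$. By (6), $\dot J_i=\alpha_ig_i^2+k_i(x)$ with $k_i$ continuous. For $s>0$, let follower $i$ switch to $\lambda$ when $g_i^2+k_i\ge s$, and to $1$ when $\lambda g_i^2+k_i\le-s$. These closed sets are disjoint, so switching is locally finite.

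Let $s\to0$ along a subsequence on which the states converge locally uniformly and the sensitivities converge weakly. On a compact time interval where the limiting $g_i$ does not vanish, the two thresholds stay separated. The number of switches of agent $i$ is then bounded, so the limiting $\alpha_i$ is two-valued and obeys (2) there. Where $g_i=0$, the value of $\alpha_i$ does not affect the motion, and we choose it according to the sign of $k_i$. $\square$

**Proof of Lemma 4.** *Step 1: bounds valid for any switching.* Put $h=g_0/n$. By (6) and (9),
$$\dot h=m\Big(y_2-\frac{\epsilon y_1+Gh}n-\alpha_0h\Big),\quad \dot\rho=-\epsilon\rho-Gh\sin\varphi,\quad \dot\varphi=n-\frac{Gh\cos\varphi}\rho.\tag{21}$$
Thus $\frac d{dt}|h|\le m(\frac32\rho-|h|)$ and $|\dot\rho|\le\epsilon\rho+G|h|$. For large $n$, it follows that $(|h|-2\rho)_+$ decays at least like $e^{-Mt}$. It therefore vanishes, by the growth bound in the backward case and by its initial value in the forward case. Hence $|h|\le2\rho$ and $|\dot\rho|\le M\rho/2$.

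The same reasoning, applied to $(|X|-2c\rho)_+$, gives a comparison rule for $k\ge M$:
$$\tfrac d{dt}|X|\le-k(|X|-c\rho)\ \text{ whenever }|X|>2c\rho\quad\Longrightarrow\quad|X|\le2c\rho.\tag{22}$$
In the backward case, every $X$ used below grows at most like $e^{-\epsilon t/2}$. In the forward case, the prepared state supplies the required initial bound, after enlarging $c$ by a constant factor.

Every follower satisfies $\frac d{dt}|g|\le m(|P|-|g|)$. Applying (22) along the cascade gives $|x|\le C'\rho$. In particular, $\rho$ never vanishes. Also, (6) gives $|\dot J_i-\sigma_i|\le C'\rho^2$. We take the ball so small that this is at most $\rho/n$. For both (2) and (3), a follower then has $\alpha_i=\lambda$ if $\sigma_i>\rho/n$, and $\alpha_i=1$ if $\sigma_i<-\rho/n$.

*Step 2: the banks.* Let $\phi(P)=P_+-P_-/\lambda$, which is $1$-Lipschitz and satisfies $\phi(P)+\phi(-P)=\kappa|P|$. A follower in a bank obeys $\dot g=-m\alpha(g-P/\alpha)$, with $|P/\alpha-\phi(P)|\le\rho/n$.

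Suppose that $P=\tilde P+O_\delta(\rho/n)$ for a function $\tilde P$ with derivative $O_\delta(n\rho)$. Since $m=n^2$, applying (22) to $g-\phi(\tilde P)$ gives $g=\phi(\tilde P)+O_\delta(\rho/n)$.

This applies to the first bank, since $\xi=(y_1,y_2)+O(\rho/n)$. With $\psi=|\cdot|$, we obtain
$$u_1=\kappa\psi_\delta(y_1,y_2)+O_\delta(\rho/n)=\kappa\rho+o(\rho).$$
Applying (22) to the differentiators, the computer and the probe now gives the stated $O(\rho)$ bounds. Here we use $\dot Z_k=-MZ_k+\dot R_k^+-\dot R_k^-$. These bounds do not involve the second bank, so they are independent of $\eta$.

The identity $\dot q=M^2(u_1-2v_1+v_2)$ shows that the inputs of the second bank also have the required form. Therefore
$$u_2=\kappa\Psi\big((y_1,y_2),\zeta\big)+o(\rho).$$

*Step 3: averaging.* Divide time into periods of length $2\pi/n$, with $0$ as an endpoint. Let $\log\bar\rho$ interpolate $\log\rho$ linearly between the endpoints.

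Within one period, $\rho$ changes by $O(\rho/n)$ and $\varphi-nt$ changes by $O(1/n)$. By Step 2, $\zeta/\rho$ changes by $o(1)$. Thus
$$u_2=\kappa\rho\sin(2\varphi+\beta)+o(\rho),$$
where $\beta$ is constant on the period and $\cos\beta=\chi(\zeta/\rho)+o(1)$. In particular, the mean of $u_2$ over each period is $o(\rho)$. Summing over periods in $y_3(t)=\int^te^{-M(t-s)}u_2(s)\,ds$, and using $\rho(s)\le e^{M(t-s)/2}\rho(t)$, gives $y_3=o(\rho)$. Hence the cue $\dot y_3$ equals $u_2+o(\rho)$.

Suppose $\kappa<\kappa_1$, which can only concern a backward trajectory. Since $0\le1-1/\alpha_0\le\kappa$, (21) and (22) give $|h-y_2|\le2\kappa\rho+O(\rho/n)$. Then
$$\dot{\bar\rho}/\bar\rho\le-\epsilon+2G\kappa_1+o(1)=-3\epsilon/4+o(1).$$
This contradicts the boundedness of $e^{\epsilon t/2}\rho$. So $\kappa\ge\kappa_1$.

Consequently, outside at most five subintervals of total length $o(1/n)$ in each period, $\alpha_0$ is $\lambda$ where $\sin(2\varphi+\beta)>0$ and is $1$ elsewhere. On each remaining subinterval, $X=h-y_2/\alpha_0$ satisfies $\dot X=-m\alpha_0X+O(n\rho)$, so $\int|X|\,dt=O(\rho/n^2)$. Averaging the equation for $\rho$ in (21) yields
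$$\frac{\dot{\bar\rho}}{\bar\rho}=-\epsilon-\frac G{4\pi}\int_0^{2\pi}\sin2\varphi\,\big(1-\kappa\mathbf 1_{\{\sin(2\varphi+\beta)>0\}}\big)\,d\varphi+o(1)=-\epsilon+\frac{\kappa G\cos\beta}{2\pi}+o(1).$$
This is (16). Finally, $u_1-\kappa\bar\rho=o(\rho)$, so (8) and (22) give (17). $\square$

**Proof of Lemma 5.** Put $\tau=0$ for (3). For (2), put $\tau=C'q^2$, with $C'$ so large that $|\dot J_i-\sigma_i|\le\tau$ for all followers. This is possible by Lemma 4 and (18). The function $\tau$ is nondecreasing, and $\tau<q$ if the ball is small. The assertion on the probe follows.

Consider one family (11). Write
$$\ell=\max_j\ell_j,\qquad d_j=Hq-g_j,\qquad W=\sum_jd_j,\qquad r=\dot R=W-MR.$$
By (18) and Lemma 4, $q\le\ell\le2Dq$, and $\dot\ell,r,R$ are $O(q)$. Moreover,
$$\dot d_j=H\dot q+m\big((\alpha_j-1)Hq-\alpha_jd_j\big).\tag{23}$$
The negative part of $d_j$ is nonincreasing. It vanishes at time $0$ in the forward case and tends to zero as $t\to-\infty$ in the backward case. Hence $d_j\ge0$, and in the same way $R\ge0$.

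If $r>\ell+\tau$, then all $\alpha_j=1$ and $W\ge r\ge q$. By (23),
$$\tfrac d{dt}(r-\ell)\le-mq+O(q)<0.$$
Thus $(r-\ell-\tau)_+$ is nonincreasing, and it vanishes for the same reason as before. So $r\le(2D+1)q$. Integrating and using $\dot q\ge3q/4$ gives $R\le2(2D+1)q$. Therefore $W\le(2M+1)(2D+1)q\le(\kappa H-1)q$.

If $r<\ell-\tau$, then some $\alpha_j=\lambda$, and (23) gives
$$\dot W\ge m\big((\lambda-1)Hq-\lambda W\big)=m\lambda(\kappa Hq-W)\ge mq.$$
Hence $(\ell-r-\tau)_+$ is also nonincreasing, and it vanishes. We conclude that $|r-\ell|\le\tau$. Substituting into $\dot Z_k=-MZ_k+\dot R_k^+-\dot R_k^-$ gives $\|\dot Z-F\|_\infty\le2\tau$. $\square$

**Proof of Proposition 2.** Suppose a backward trajectory exists. Let $\mathcal T$ be the closure of the set of times at which $\chi(\zeta/\rho)>0$. By (16) and the boundedness of $e^{\epsilon t/2}\rho$, the set $\mathcal T$ is unbounded below.

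By (16), $\dot{\bar\rho}\ge-2\epsilon\bar\rho$. Also $\bar\rho(t-s)\le e^{Ms/2}\bar\rho(t)$. Hence
$$\bar q(t)=\int_0^\infty M^2se^{-Ms}\,\kappa\dot{\bar\rho}(t-s)\,ds\ge-8\epsilon\bar\rho(t)=-\kappa_0\bar\rho(t)/5.$$
This excludes negative $q$ in (13). On $\mathcal T$ we therefore have
$$q\ge\kappa_0\rho/4,\qquad \bar q>0,\qquad |\dot{\bar q}/\bar q-1|\le5\eta,\qquad \|(Z,\theta)\|_\infty\le2q,\qquad w\ge q/2.$$

Let $(t_1,t_2)$ be a gap between two points of $\mathcal T$. There $\dot{\bar\rho}<0$, so $U=e^{Mt}\bar q$ is concave by (17). It is positive at both ends, hence throughout. The function $k=\dot U/U=M+\dot{\bar q}/\bar q$ satisfies $\dot k\le-k^2$. Its two end values lie within $5\eta$ of $M+1$. It follows that $|\dot{\bar q}/\bar q-1|\le5\eta$ on the gap and that $t_2-t_1\le10\eta$.

Across the gap, $\rho,q,Z,\theta$ change by $O(\eta\rho)$. We fix $\eta$ so small that these bounds and (17) imply (18) on every such gap. Then (18) holds on $(-\infty,t_0]$ for any $t_0\in\mathcal T$.

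By Lemma 5, $\dot Z=F(Z,\theta)$ on this half-line. Thus $w$ is a positive multiple of $e^t$. The probe is a linear filter with poles at or below $-M$, and the growth bound excludes transients. So $\theta=\mu(\lambda)w$. The function $\tilde z=z/w$ solves $\dot{\tilde z}=f(\tilde z)$, and
$$\frac d{dt}\frac Ew=V(\tilde z),\qquad V(z)=\Delta(z)+|\pi_1z-\mu(\lambda)|+|\pi_2z-\omega|\ge0.$$
Both $\tilde z$ and $E/w$ are bounded by (18). Hence $\int_{-\infty}^{t_0}V(\tilde z)\,dt<\infty$.

Take a limit point of $\tilde z(t)$ as $t\to-\infty$. By continuous dependence, $V$ vanishes along the solution of $\dot z=f(z)$ from that point. Proposition 1 gives $\mu(\lambda)\notin O$, that is, $\lambda\in K$. $\square$

**Proof of Proposition 3.** Put $a=a_0e^t$. Since $\bar\rho(0)=\rho(0)$, the prepared state has $\bar v_2=\bar q=\dot{\bar q}=a_0$. Let $T>0$ be the supremum of the times up to which
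$$|\dot{\bar q}-a|\le\eta a,\qquad \big\|(Z,\theta)-a\,(1,z^\circ,0,\mu(\lambda))\big\|_\infty\le\eta a/4.\tag{24}$$
Up to time $T$, integration gives $|\bar q-a|\le\eta a$ and $|\bar v_2-a|\le\eta a$. Therefore
$$\kappa\bar\rho=\bar v_2+2\bar q/M+\dot{\bar q}/M^2\in[0.99a,\,1.03a].\tag{25}$$
Since $\kappa\ge\kappa_0$, (17) now shows that (18) and the first three conditions in (14) hold up to $T$. Suppose that $T<\infty$.

First consider the second inequality in (24). For (3), its left side vanishes by Lemma 5 and uniqueness. For (2), we use the fact that an error $X$ with $X(0)=0$ and $\frac d{dt}|X|\le\frac32|X|+C'a^2$ satisfies $|X|\le2C'a^2$.

By Lemma 5, this applies first to $w-a$, and then to the deviations of the probe states from their steady response. It applies next to $z-az^\circ$, because $\hat f(\cdot,a)$ has Lipschitz constant at most $1/2$ and $\hat f$ is Lipschitz in $w$. It applies last to $E$, because $V(z^\circ)=0$. All errors are thus at most $C'a^2$. Since $a\le2\rho$, a small enough ball makes them smaller than $\eta a/8$. So the second inequality is strict at $T$.

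Suppose $\dot{\bar q}=(1+\eta)a$ at $T$. Just before $T$ we have $\dot q>w$, so $\chi=0$ and $\dot{\bar\rho}<0$. Then (17) gives $\ddot{\bar q}<0$, and $\dot{\bar q}$ cannot reach $(1+\eta)a$ from below.

Suppose $\dot{\bar q}=(1-\eta)a$ at $T$. Just before $T$ we have $w-\dot q\ge\eta q/2$, so $\chi=1$. Since $\kappa G\ge30$, (16) gives $\dot{\bar\rho}\ge4\bar\rho$. By (17) and (25),
$$\ddot{\bar q}\ge\big(3.96M^2-1.01(M^2+2M)\big)a>a.$$
So $\dot{\bar q}$ cannot reach $(1-\eta)a$ from above.

Both inequalities in (24) are strict at $T$, which is a contradiction. Hence $T=\infty$, and (25) gives $\rho\ge a/2$. $\square$

**Proof of Theorem 2.** The constants $\eta,\delta,n$ were chosen independently of $\lambda$ and $\omega$. The family of games therefore depends only on $\lambda_0$. By construction and Lemma 3, it has the stated form and solutions exist.

Statement 1, with $\gamma=\epsilon/2$, follows from Proposition 2 and Lemma 1.

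For statement 2, prepared states approach $0$ as $a_0\to0$. By Proposition 3, a solution of (2) from such a state cannot stay in the ball. System (3) has a solution on $[0,\infty)$ from that state, since $\mathcal F_\lambda$ is upper semicontinuous with nonempty compact convex values and linear growth [18, §7]. Proposition 3 gives its growth.

Finally, (12) is a fractional linear function with rational coefficients. An enumeration of the complement of $K$ therefore yields one of $(0,1)\setminus\mu(K)$, and Proposition 1 provides a rational $\omega$. $\square$

**Proof of Corollary 1.** Necessity is Theorem 1. A closed subset of $[1,\infty)$ that excludes $1$ lies in $[\lambda_0,\infty)$ for some rational $\lambda_0>1$. Sufficiency then follows from Theorem 2. $\square$
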